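\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax Delay of Quickest Change-point Detection in Generalized Linear Models without Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
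We study how fast a change in a generalized linear model can be detected when the dimension is arbitrary and the monotone link may have flat pieces. We determine the minimax delay, up to logarithms of the signal strength, for every covariate spectrum and every lower bound on the slope of the link. For bounded covariates, post-change information $I$ and average run length $\gamma$, a strictly sloped link gives delay of order $I^{-1}\log\gamma+I^{-3/2}(\log\gamma)^{1/2}$. For a clipped link the second term becomes $I^{-5/3}(\log\gamma)^{1/3}$. Rounding the corner of the link restores the exponent $3/2$ exactly when its smoothness reaches $3/2$. The optimal detector uses the variational-inequality (VI) operator as a test statistic, and relies on monotonicity to show that the operator misses few alternatives. We also determine the limit of plug-in CUSUM procedures for clipped links: with threshold $\log\gamma$, every estimator incurs delay of order $I^{-2}$ up to logarithms, and a warm-started VI recursion attains this order with no window or curvature condition.
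\end{abstract}

\section{Introduction}

A generalized linear model (GLM) fitted to a feature vector must often be monitored for a change in its coefficients. The features may be learned representations with many weak directions, and the link may be clipped to keep the mean in a physical range. In both cases some parameter changes have little or no effect on the response, and the new coefficients may be impossible to estimate in the time available for raising an alarm.

Adaptive CUSUM procedures substitute an estimate of the post-change parameter into the likelihood ratio \citep{lorden2005,cao2018,xie2023}. Lee and Xie \citep{lee2026} supply this estimate by solving a variational inequality (VI) \citep{juditsky2019,zhu2025}, which is a convex problem for every monotone link. Their procedure has delay $(1+o(1))(\log\gamma)/I$ as the average run length $\gamma$ grows and the model stays fixed. The proof requires a fixed window and a strongly monotone empirical operator. They leave open warm starts and high-dimensional problems in which this curvature is missing. Behind that question lies a more basic one: how much delay does a lack of curvature force on \emph{any} detector?

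For linear models, dense alternatives in $d$ dimensions can be tested with about $\sqrt d/I$ observations, although estimation takes $d/I$ \citep{ingster1993,baraud2002,itv2010}. Related change-point results cover Gaussian means \citep{chen2022} and offline linear regression \citep{cho2025}. Shrinkage and predictive mixtures improve adaptive CUSUM in high dimension \citep{halme2024,halme2026}, and sparse GLMs are treated in \citep{zhao2023}. To our knowledge, the corresponding limit for links with flat pieces was unknown, even for tests with a fixed sample size.

We find this limit. Theorem~\ref{thm:main} gives the minimax delay as an explicit function of the covariate spectrum, the smallest slope of the link, $I$ and $\gamma$. For clipped links it lies strictly between the usual testing and estimation rates. Theorem~\ref{thm:smooth} shows that the loss is caused by the corner at the end of a flat piece, and identifies the smoothness at which it disappears. Theorems~\ref{thm:vi} and~\ref{thm:plugin} concern plug-in CUSUM. A warm-started VI recursion needs no curvature, and for clipped links no other estimator improves on its worst-case rate. That rate is nevertheless polynomially worse than the minimax rate. Table~\ref{tab} summarizes the case of bounded covariates.

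\begin{table}[h]
\centering
\caption{Worst-case delay for $\|X\|\le1$ in arbitrary dimension, with $b=\log\gamma$ and $\gamma\ge I^{-4}$. The delay is $b/I$ plus the entry shown, up to powers of $\log(1/I)$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Link & Detectors & Additional term\\
\midrule
Slope bounded below & all & $b^{1/2}I^{-3/2}$\\
Flat piece, smoothness at least $3/2$ & all & $b^{1/2}I^{-3/2}$\\
Clipped & all & $b^{1/3}I^{-5/3}$\\
Clipped & plug-in CUSUM, threshold $b$ & $I^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

The main new step is a rigidity property of the VI operator, described in Section~\ref{sec:det}. Several other ingredients are borrowed. The sample-split statistic is a cross U-statistic \citep{kim2024}. The minimax lower bounds combine Ingster's second-moment method with Lai's choice of change time \citep{lai1998}. They hide the signal in a rare halfspace, a device used for statistical-query bounds in \citep{diakonikolas2023}. The analysis of the recursion adapts the GLMtron potential argument \citep{kakade2011}. The plug-in bound is in the spirit of lower bounds for proper online prediction \citep{hazan2014}.

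\section{Setup}

The pairs $(X_t,Y_t)$ are independent, with $X_t\sim Q$ on $\R^d$. Given $X_t$, the response has density $p_\mu$ with mean $\mu=h(X_t^\top\theta)$, where $h$ is a known nondecreasing link on a closed interval $\Zc\subseteq\R$. The coefficient equals a known $\theta_\infty$ up to an unknown time $\nu$. Afterwards it equals an unknown $\theta_0$ in the convex set
\[
\Theta=\{\theta:\ \|\theta-\theta_\infty\|\le1,\ X^\top\theta\in\Zc\ \text{a.s.}\},
\]
which is assumed to contain $\theta_\infty$. Put
\[
K(\theta_0,\theta)=\E_Q D_{\rm KL}\bigl(p_{h(X^\top\theta_0)}\,\|\,p_{h(X^\top\theta)}\bigr).
\]
An \emph{alternative} is a $\theta_0\in\Theta$ with $K(\theta_0,\theta_\infty)\ge I$, for a given $I>0$. Let $\Fc_t$ be generated by the first $t$ pairs. The average run length (ARL) of a stopping time $T$ is $\E_\infty T$, and its Lorden delay \citep{lorden1971} is
\[
\Dc_{\theta_0}(T)=\sup_{\nu\ge0}\operatorname*{ess\,sup}\E_\nu[(T-\nu)^+\mid\Fc_\nu].
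\]

We call $(d,Q,\theta_\infty)$ a \emph{design} and write $\Sigma=\E_QXX^\top$. For a sequence $1\ge\lambda_1\ge\lambda_2\ge\cdots\to0$, let $\Qc_\lambda$ contain the designs for which the $j$th largest eigenvalue of $\Sigma$ is at most $\lambda_j$ for all $j$. Let $\Qc_B$ contain those with $\|X\|\le1$. Neither class restricts $d$. The minimax delay over a class $\Qc$ is
\[
\Dc^*(\Qc)=\sup_{\text{designs in }\Qc}\ \inf_{T:\ \E_\infty T\ge\gamma}\ \sup_{\text{alternatives }\theta_0}\Dc_{\theta_0}(T).
\]
Thus the detector may use the whole pre-change law, including $Q$. Throughout,
\[
b=\log\gamma\ge1,\qquad \Lambda=\log(1/I).
\]

\section{Detectors based on the VI operator}\label{sec:det}

A \emph{plug-in CUSUM} uses arbitrary $\Fc_{t-1}$-measurable estimates $\widehat\theta_{t-1}\in\Theta$. Starting from $S_0=0$, it computes
\begin{equation}\label{eq:cusum}
\ell_t=\log\frac{p_{h(X_t^\top\widehat\theta_{t-1})}(Y_t)}{p_{h(X_t^\top\theta_\infty)}(Y_t)},\qquad
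S_t=S_{t-1}^++\ell_t,\qquad T_b=\inf\{t:S_t\ge b\}.
\end{equation}
This class includes the procedure of \citep{lee2026}, with any window, and its maximum-likelihood counterpart. \emph{Warm-started VI-CUSUM} starts from $\theta_\infty$ and takes one projected step per observation,
\begin{equation}\label{eq:sgd}
\widehat\theta_t=\Pi_\Theta\bigl[\widehat\theta_{t-1}-\eta X_t\{h(X_t^\top\widehat\theta_{t-1})-Y_t\}\bigr],
\end{equation}
without ever restarting.

The minimax detector does not estimate $\theta_0$. To obtain bounded residuals, let $\bar h(z)$ be the probability of $\{Y\ge1\}$ under $p_{h(z)}$, and set
\[
\xi=\ind\{Y\ge1\}-\bar h(X^\top\theta_\infty),\qquad
f_\theta(x)=\bar h(x^\top\theta)-\bar h(x^\top\theta_\infty).
\]
Then $f_\theta(X)$ is the conditional mean of $\xi$ under $\theta$. For a vector-valued feature map $\phi$ and a constant $\varepsilon>0$, define
\[
V(\theta)=\E_Q[\phi(X)f_\theta(X)],\qquad
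\Sc=\{\theta\in\Theta:\|V(\theta)\|^2\le\varepsilon I\}.
\]
When $\phi(x)=x$, $V$ is the population VI operator of the binarized model under no change. We use preconditioned versions of this choice. Partition $\Theta$ into $\Nc$ cells, and select a representative $\theta'\in\Sc$ from each cell that meets $\Sc$.

The \emph{VI-scan detector} works on disjoint blocks of $2n$ observations. From the first half of a block it computes $\widehat V=n^{-1}\sum_i\phi(X_i)\xi_i$. It stops at the end of the block if, on the second half,
\begin{equation}\label{eq:test}
\sum_i\xi_i\psi(X_i)>\Bigl\{\beta\sum_i\psi(X_i)^2\Bigr\}^{1/2}
\end{equation}
holds either for $\psi=\widehat V^\top\phi$ with $\beta=b$, or for some representative $\psi=f_{\theta'}$ with $\beta=b+\log\Nc$.

The first test detects alternatives outside $\Sc$. For those inside, monotonicity gives a rigidity property: two parameters in $\Sc$ whose predictors agree only coarsely must have nearly the same regression function. The cells can therefore be much wider than the resolution $\sqrt I$ needed for estimation.

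\section{Theoretical Guarantees}

We state the minimax results first and then turn to plug-in procedures. All proofs are in Appendix~\ref{app}.

\begin{assumption}[Model and slope]\label{a:model}
The law $p_\mu$ is $N(\mu,1)$, $\operatorname{Bernoulli}(\mu)$ or $\operatorname{Pois}(\mu)$. The link takes values in a compact interval $M$ inside the open mean space. For some $0\le m\le1\le L$,
\[
m(z-z')\le h(z)-h(z')\le L(z-z'),\qquad z\ge z'\text{ in }\Zc.
\]
\end{assumption}
\noindent The value $m=0$ is allowed, with $1/m=\infty$. No lower bound is placed on the eigenvalues of $\Sigma$.

\begin{assumption}[Corner of order $q$]\label{a:corner}
We have $[-1,1]\subseteq\Zc$, and $h(z)=h(0)+mz$ for all $z\le0$ in $\Zc$. For some $q\in[1,2]$,
\[
z^q/L\le h(z)-h(0)\le Lz^q,\qquad 0\le z\le1/L.
\]
\end{assumption}
\noindent This assumption is used only for lower bounds. Clipped and leaky rectified links have $q=1$.

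Positive constants $c,C$ depend only on the response family, $M$, $L$ and $q$, and may change between occurrences. In particular they do not depend on $m$, $d$, $\lambda$, $I$ or $\gamma$. We assume throughout that $I$ is smaller than such a constant. We write $A\approx B$ if $c\Lambda^{-C}\le A/B\le C\Lambda^C$. Define
\begin{equation}\label{eq:psi}
\Psi_0(t)=\max_{j:\ \lambda_j\ge t}\ \min\Bigl\{j,\ \sqrt{jb}\,\min\Bigl(\frac1m,\frac{\lambda_j}t\Bigr)\Bigr\},
\end{equation}
with $\max\emptyset=0$. Let $\Psi=\Psi_0$ for Bernoulli responses, and $\Psi(t)=\min\{\Psi_0(t),b/t\}$ for Gaussian and Poisson responses.

\begin{theorem}[Minimax delay]\label{thm:main}
Under Assumption~\ref{a:model},
\[
\Dc^*(\Qc_\lambda)\le C\Lambda\,\frac{b+\Psi(cI)}I.
\]
If also Assumption~\ref{a:corner} holds with $q=1$ and $\lambda_1\ge C\Lambda^2I$, then
\[
\Dc^*(\Qc_\lambda)\ge c\min\Bigl\{\sqrt\gamma,\ \frac{b+\Lambda^{-2}\Psi(C\Lambda^2I)}I\Bigr\}.
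\]
\end{theorem}

A change spread over the $j$ leading directions can be found by search, using about $j$ units of information. Alternatively it can be found by the operator, using $\sqrt{jb}$ units as in a linear model, multiplied by $\min(1/m,\lambda_j/I)$. This multiplier is the price of missing curvature. The cap $b/t$ arises because Gaussian and Poisson responses also reveal a change through overdispersion, as in \citep{itv2010}. The logarithmic factors involve neither the dimension nor $\gamma$.

\begin{corollary}[Bounded covariates]\label{cor}
Under Assumptions~\ref{a:model} and~\ref{a:corner} with $q=1$, and for $\gamma\ge I^{-4}$,
\[
\Dc^*(\Qc_B)\approx\frac bI+\min\Bigl\{\frac{(b/m)^{1/2}}{I^{3/2}},\ \frac{b^{1/3}}{I^{5/3}}\Bigr\}.
\]
\end{corollary}

When $m\ge(bI)^{1/3}$, the operator test alone attains this rate, at a cost of $O(d^2)$ operations per observation. Below that level, further loss of slope has no effect on the rate. The next result shows that a flat piece is harmless if its corner is sufficiently rounded.

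\begin{theorem}[Smoothness threshold]\label{thm:smooth}
Let Assumption~\ref{a:model} hold with $\Zc=\R$ and $m=0$. Suppose $|h'(z)-h'(z')|\le L|z-z'|^{q-1}$ for some $q\in(1,2]$. Then
\[
\Dc^*(\Qc_B)\le\frac{C\Lambda}I\Bigl\{b+\Bigl(\frac bI\Bigr)^{1/2}+\Bigl(\frac b{I^2}\Bigr)^{1/(2q+1)}\Bigr\}.
\]
If also Assumption~\ref{a:corner} holds with this $q$ and $\gamma\ge I^{-4}$, then the two sides are equal in the sense of $\approx$.
\end{theorem}

For $\gamma$ polynomial in $1/I$, the delay exponent is $\max\{3/2,\,1+2/(2q+1)\}$. It decreases from $5/3$ at $q=1$ to the linear-model value at $q=3/2$. The links $h(z)=1+\tanh\{(z^+)^q\}$, with Gaussian or Poisson responses, satisfy all the conditions.

\begin{theorem}[Warm start without curvature]\label{thm:vi}
Under Assumption~\ref{a:model}, let $N\ge\max\{1,\tr\Sigma/I\}$. There is a constant $c_*$ such that \eqref{eq:cusum}--\eqref{eq:sgd}, with $\eta=(c_*/N)\min\{1/2,\sqrt{N/b}\}$, satisfies $\E_\infty T_b\ge\gamma$ and, for every alternative,
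\[
\Dc_{\theta_0}(T_b)\le\frac{b+C(\sqrt{Nb}+N)}{K(\theta_0,\theta_\infty)}.
\]
\end{theorem}

This provides the extension asked for in \citep{lee2026}. The recursion matches the oracle delay $b/K(\theta_0,\theta_\infty)$ to first order whenever $N=o(b)$. On $\Qc_B$ we may take $N=1/I$, which gives delay $O(b/I+I^{-2})$ without knowledge of $Q$.

\begin{theorem}[Limit of plug-in detection]\label{thm:plugin}
Let Assumptions~\ref{a:model} and~\ref{a:corner} hold with $m=0$ and $q=1$. There is a design in $\Qc_B$ on which every plug-in CUSUM \eqref{eq:cusum} has, for some alternative,
\[
\Dc_{\theta_0}(T_b)\ge c\min\{\sqrt\gamma,\ I^{-2}\Lambda^{-7}\}.
\]
\end{theorem}

The estimator in Theorem~\ref{thm:plugin} may know $Q$ and the change time, and may use unlimited computation. So neither maximum likelihood, shrinkage nor adaptive windows can improve on the exponent of VI. Reaching $5/3$ requires leaving the class \eqref{eq:cusum}.

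\subsection{Clipped-Poisson example}

Take $h(z)=\max\{1,\min(e^z,B)\}$ with $B>1$ fixed, Poisson responses and $\|X\|\le1$. This link is analyzed in \citep{lee2026} under the condition that the unclipped region carries a well-conditioned second-moment matrix. Without that condition, for $\gamma\ge I^{-4}$,
\[
\Dc^*(\Qc_B)\approx b/I+b^{1/3}I^{-5/3},
\]
while the best plug-in CUSUM has worst-case delay $\approx b/I+I^{-2}$. The first-order benchmark $b/I$ is attained by VI-CUSUM when $bI\to\infty$. If $bI\Lambda^C\to0$, no detector stays within a constant factor of it.

\subsection{Polynomial-spectrum example}

Let $\lambda_j=j^{-2\alpha}$ with fixed $\alpha\ge1/2$, as for features of a Sobolev kernel. Theorem~\ref{thm:main} gives, for $\gamma\ge I^{-4}$ and $q=1$,
\[
I\,\Dc^*(\Qc_\lambda)\approx
\begin{cases}
b+b^{1/2}I^{-1/(4\alpha)},& m\text{ bounded below},\\
b+(b/I^2)^{1/(4\alpha+1)},& m=0.
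\end{cases}
\]
Suppose $\gamma$ is polynomial in $1/I$. In the first case, the smallest information detectable with delay $n$ is Ingster's rate $n^{-4\alpha/(4\alpha+1)}$, up to logarithms. In the second it is $n^{-(4\alpha+1)/(4\alpha+3)}$. This is strictly between Ingster's rate and the estimation rate $n^{-2\alpha/(2\alpha+1)}$.

\section{Conclusion}

Curvature is not needed for first-order optimality, but its absence has a polynomial cost for weak changes in high dimension. We determined that cost for every spectrum, showed how it depends on the smoothness of the corner, and proved that VI is a rate-optimal choice of estimator within plug-in CUSUM for clipped links and bounded covariates.

The bounds match only up to powers of $\log(1/I)$. The scan uses $Q$ and may have exponentially many representatives, and we do not claim that the exponent $5/3$ can be attained in polynomial time. Theorem~\ref{thm:plugin} concerns the threshold $\log\gamma$, which certifies the ARL for every estimator, and not thresholds calibrated to a particular estimator.

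\begin{thebibliography}{99}\small
\bibitem{baraud2002} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 2002.
\bibitem{cao2018} Y. Cao, L. Xie, Y. Xie and H. Xu. Sequential change-point detection via online convex optimization. \emph{Entropy} 20, 2018.
\bibitem{chen2022} Y. Chen, T. Wang and R. J. Samworth. High-dimensional, multiscale online changepoint detection. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{cho2025} H. Cho and H. Li. Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.
\bibitem{diakonikolas2023} I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang and N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.
\bibitem{halme2026} T. Halme, H. V. Poor and V. Koivunen. Adaptive sequential change detection using mixtures of predictive distributions. arXiv:2606.05072.
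\bibitem{halme2024} T. Halme, V. V. Veeravalli and V. Koivunen. Quickest change detection for multiple data streams using the James--Stein estimator. arXiv:2404.05486.
\bibitem{hazan2014} E. Hazan, T. Koren and K. Y. Levy. Logistic regression: tight bounds for stochastic and online optimization. \emph{COLT}, 2014.
\bibitem{ingster1993} Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives I--III. \emph{Math. Methods Statist.} 2, 1993.
\bibitem{itv2010} Yu. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 2010.
\bibitem{juditsky2019} A. Juditsky and A. Nemirovski. Signal recovery by stochastic optimization. \emph{Autom. Remote Control} 80, 2019.
\bibitem{kakade2011} S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.
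\bibitem{kim2024} I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 2024.
\bibitem{lai1998} T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inf. Theory} 44, 1998.
\bibitem{lee2026} J. Lee and Y. Xie. Quickest change-point detection in generalized linear models with variational estimation. arXiv:2610.16616.
\bibitem{lorden1971} G. Lorden. Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42, 1971.
\bibitem{lorden2005} G. Lorden and M. Pollak. Nonanticipating estimation applied to sequential analysis and changepoint detection. \emph{Ann. Statist.} 33, 2005.
\bibitem{pajor1986} A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.} 97, 1986.
\bibitem{xie2023} L. Xie, G. V. Moustakides and Y. Xie. Window-limited CUSUM for sequential change detection. \emph{IEEE Trans. Inf. Theory} 69, 2023.
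\bibitem{zhao2023} Z. Zhao, F. Jiang, Y. Yu and X. Chen. High-dimensional dynamic pricing under non-stationarity: learning and earning with change-point detection. arXiv:2303.07570.
\bibitem{zhu2025} L. Zhu, J. Lee and Y. Xie. Beyond maximum likelihood: variational inequality estimation for generalized linear models. arXiv:2511.03087.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use the following facts, which are direct computations in each of the three families. For $\mu,\mu',\mu''\in M$, the Kullback--Leibler, $\chi^2$ and squared Hellinger divergences between $p_\mu$ and $p_{\mu'}$ lie between $c(\mu-\mu')^2$ and $C(\mu-\mu')^2$. The second moment of $\log(p_\mu/p_{\mu'})$ under $p_{\mu''}$ is at most $C(\mu-\mu')^2$. With $x=(\mu-\mu'')(\mu'-\mu'')/\operatorname{Var}_{\mu''}Y$,
\begin{equation}\label{eq:cross}
\int\frac{p_\mu p_{\mu'}}{p_{\mu''}}=
\begin{cases}1+x,&\text{Bernoulli},\\ e^x,&\text{Gaussian and Poisson}.\end{cases}
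\end{equation}
The derivative of $\mu\mapsto\P_\mu(Y\ge1)$ lies in $[c,1]$ on $M$. Hence $\bar h$ has slopes in $[cm,L]$, and every alternative satisfies
\begin{equation}\label{eq:signal}
\|f_{\theta_0}\|_Q^2\ge c_0I.
\end{equation}
Here $\|\cdot\|_Q$ and $\langle\cdot,\cdot\rangle_Q$ refer to $L^2(Q)$.

\subsection{Minimax upper bounds}

Call a choice of $\phi$, $\varepsilon$ and cells \emph{rigid} if
\[
\|f_{\theta_0}-f_{\theta'}\|_Q\le\tfrac12\|f_{\theta_0}\|_Q
\]
whenever $\theta_0\in\Sc$ is an alternative and $\theta'\in\Sc$ lies in the same cell.

\begin{lemma}\label{lem:scan}
For a rigid choice, let $\Gamma=\E_Q\phi\phi^\top$. With a suitable $n$, the VI-scan detector has ARL at least $\gamma$ and, for every alternative,
\[
I\,\Dc_{\theta_0}(T)\le C_\varepsilon\bigl(b+\log\Nc+b\|\Gamma\|+\sqrt{b\tr\Gamma^2}\bigr).
\]
\end{lemma}

\begin{proof}
Under no change, condition on the first half of a block and on all its covariates. The remaining $\xi_i$ are independent and centered, and each lies in an interval of length one. By Hoeffding's inequality, \eqref{eq:test} has probability at most $e^{-2\beta}$. A block therefore raises an alarm with probability at most $2e^{-2b}\le1/\gamma$, and the ARL is at least $\gamma$.

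Now consider a post-change block and write $f=f_{\theta_0}$. Take $nI$ to be a large multiple, depending on $\varepsilon$, of the bracket in the statement. For fixed $\psi$, the left side of \eqref{eq:test} has mean $n\langle\psi,f\rangle_Q$ and variance at most $n\|\psi\|_Q^2$. Also $\sum\psi(X_i)^2\le16n\|\psi\|_Q^2$ with probability at least $15/16$. By Chebyshev's inequality, \eqref{eq:test} holds with probability at least $7/8$ provided
\begin{equation}\label{eq:power}
\langle\psi,f\rangle_Q\ge9\|\psi\|_Q\sqrt{\beta/n}>0.
\end{equation}

If $\theta_0\in\Sc$, take $\psi=f_{\theta'}$ for the representative of its cell. Rigidity gives $\langle\psi,f\rangle_Q\ge\|f\|_Q^2/2$ and $\|\psi\|_Q\le3\|f\|_Q/2$. Then \eqref{eq:power} follows from \eqref{eq:signal}.

If $\theta_0\notin\Sc$, put $V=V(\theta_0)$, so that $\|V\|^2>\varepsilon I$, and take $\psi=\widehat V^\top\phi$. The vector $\widehat V$ has mean $V$ and covariance at most $\Gamma/n$. Moreover $\langle\psi,f\rangle_Q=\widehat V^\top V$ and $\|\psi\|_Q^2=\widehat V^\top\Gamma\widehat V$. By the Chebyshev and Markov inequalities, with probability at least $3/4$,
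\[
\langle\psi,f\rangle_Q\ge\tfrac12\|V\|^2,\qquad
\|\psi\|_Q^2\le8\bigl(\|\Gamma\|\|V\|^2+\tr\Gamma^2/n\bigr).
\]
These imply \eqref{eq:power} with $\beta=b$, because $n\|V\|^2$ exceeds a large multiple of $b\|\Gamma\|+\sqrt{b\tr\Gamma^2}$.

In both cases each full post-change block raises an alarm with probability at least $1/2$, independently of the past. Allowing $2n$ observations for the block containing the change, the delay is at most $6n$.
\end{proof}

In the next two proofs, $\theta_0$ and $\theta'$ are as in the definition of rigidity, and
\[
f=f_{\theta_0},\qquad g=f_{\theta_0}-f_{\theta'},\qquad \Delta=\theta_0-\theta',\qquad u=X^\top\Delta.
\]
Thus $\|\Delta\|\le2$, $\|\E_Q[\phi g]\|\le2\sqrt{\varepsilon I}$, and $gu\ge0$ pointwise.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
\emph{Construction.} For a small constant $\varepsilon$, put
\[
t=\varepsilon I,\qquad k=\lfloor\Psi_0(t)+b\rfloor+1,\qquad r^2=\max\{\lambda_k,t\},\qquad \bar m=m+I/r^2.
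\]
Project $\Theta$ on the $k$ leading eigenvectors of $\Sigma$ (all of them if $d\le k$). Partition the image into sets of diameter at most $r$, and take their preimages as cells. A volume bound gives $\log\Nc\le k\log(C/r)\le C_\varepsilon k\Lambda$. Within a cell, $\|u\|_Q\le r+2\sqrt{\lambda_k}\le3r$. Let $P$ project on the eigenvectors with eigenvalue at least $t$, and set
\[
\phi(x)=(\bar m\Sigma+I\,\Id)^{-1/2}Px.
\]

\emph{Rigidity.} Let $W=\E_Q[gu]$. The slope bounds on $\bar h$ give $\|g\|_Q^2\le LW$ and $m\|u\|_Q^2\le CW$. Hence
\[
\Delta^\top(\bar m\Sigma+I\,\Id)\Delta\le CW+9I+4I.
\]
Split $u=X^\top P\Delta+X^\top(\Id-P)\Delta$ and apply Cauchy--Schwarz to each part:
\[
W\le2\sqrt{\varepsilon I}\,(CW+13I)^{1/2}+2\sqrt t\,\|g\|_Q\le C\sqrt{\varepsilon I(W+I)}.
\]
For small $\varepsilon$ this forces $W\le I$, and then $W\le C\sqrt\varepsilon I$. So $\|g\|_Q^2\le c_0I/4$ for small $\varepsilon$, and \eqref{eq:signal} gives rigidity.

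\emph{The spectrum of $\Gamma$.} Let $\sigma_j\le\lambda_j$ be the eigenvalues of $\Sigma$. The nonzero eigenvalues of $\Gamma$ are
\[
a_j=\frac{\sigma_j}{\bar m\sigma_j+I}\le\min\Bigl\{\frac1m,\frac{\lambda_j}I,\frac{r^2}I\Bigr\},\qquad \sigma_j\ge t.
\]
If $j\ge k$ and $\lambda_j\ge t$, then $j>\Psi_0(t)$, so \eqref{eq:psi} gives
\begin{equation}\label{eq:tail}
1\le\min\{1/m,\lambda_j/t\}\le k/\sqrt{jb}.
\end{equation}
Thus $a_j\le k/\sqrt{jb}$ and $j\le k^2/b$ for these indices. For $j<k$ we have $a_j\le\sqrt{k/b}$. Indeed, this follows from \eqref{eq:tail} at index $k$ if $\lambda_k\ge t$, and from $a_j\le t/I\le1$ otherwise. Since also $a_j\le1/I$ and $k\ge b$,
\[
b\|\Gamma\|\le\sqrt{kb}\le k,\qquad
b\tr\Gamma^2\le\sum_{j\le k^2/b}\min\Bigl\{\frac b{I^2},\frac{k^2}j\Bigr\}\le Ck^2\Lambda,
\]
where the sum is split at $j=I^2k^2/b$. Lemma~\ref{lem:scan} now gives delay at most $Ck\Lambda/I$. This proves the bound with $\Psi_0$.

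\emph{Overdispersion.} Let $\mu_\infty=h(X^\top\theta_\infty)$. Use the statistic $(Y-\mu_\infty)^2-1$ for Gaussian responses and $(Y-\mu_\infty)^2-Y$ for Poisson responses. It has bounded variance, mean zero before the change, and mean $\E_Q\{h(X^\top\theta_0)-\mu_\infty\}^2\ge cI$ afterwards. Averaging over $\lceil C/I^2\rceil$ observations gives a test with both errors at most $1/4$. A majority vote of $\lceil Cb\rceil$ such tests has both errors at most $1/\gamma$. Repeating it on disjoint blocks gives ARL at least $\gamma$ and delay at most $Cb/I^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:smooth}]
The derivative $\bar h'$ is H\"older of order $q-1$ with some constant $L'$. Hence
\begin{equation}\label{eq:holder}
\bar h'(y)=v\quad\Longrightarrow\quad \bar h'\ge v/2\ \text{ within distance }R(v):=(v/2L')^{1/(q-1)}\text{ of }y.
\end{equation}

\emph{Construction.} Put $k=b+(b/I^2)^{1/(2q+1)}$ and $r=k^{-1/2}$. The dual Sudakov inequality \citep{pajor1986} states that, for any seminorm $\|\cdot\|_*$, the Euclidean unit ball can be covered by $\exp\{C(\E\|G\|_*/x)^2\}$ balls of $\|\cdot\|_*$-radius $x$, where $G$ is standard Gaussian. For $\|\Delta\|_*=\|X^\top\Delta\|_{L^{2\Lambda}(Q)}$ we have $\E\|G\|_*\le C\sqrt\Lambda$. So there are cells of $\|\cdot\|_*$-diameter at most $r/e$ with $\log\Nc\le Ck\Lambda$. Within a cell,
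\[
\|u\|_Q\le r,\qquad Q(|u|>r)\le e^{-2\Lambda}=I^2.
\]

Let $\zeta\in(0,1)$ be a small constant. Put $\tau=Ar^{q-1}$, where the constant $A\ge1$ is so large that $R(\tau)\ge(1+3/\zeta)r$. Define
\[
\omega(x)=\max\{\bar h'(x^\top\theta_\infty),\tau\},\qquad
X^{(1)}=\omega X\ind\{\omega>\tau\},\qquad X^{(2)}=\omega X\ind\{\omega=\tau\}.
\]
Let $\Sigma_1,\Sigma_2$ be their second-moment matrices, so $\tr\Sigma_1\le L^2$ and $\tr\Sigma_2\le\tau^2$. With $m_1=1$ and $m_2=I/(\tau r)^2$, let $\phi$ stack the two vectors $(m_i\Sigma_i+I\,\Id)^{-1/2}X^{(i)}$.

The matrix $\Gamma$ is block diagonal. Its $i$th block has norm at most $1/m_i$, and the square of that block has trace at most $\tr\Sigma_i/(m_iI)$. Using $r\le b^{-1/2}$ and $\sqrt b/I\le k^{q+1/2}$,
\[
b\|\Gamma\|+\sqrt{b\tr\Gamma^2}\le b+L\sqrt{b/I}+2\sqrt b\,\tau^2r/I\le b+L\sqrt{b/I}+2A^2k.
\]
By Lemma~\ref{lem:scan}, it remains to prove rigidity. The constants $C$ below do not depend on $\zeta$, $A$ or $\varepsilon$.

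\emph{Pointwise bounds.} Let $z=X^\top\theta_0$ and $z_\infty=X^\top\theta_\infty$. If $v=\bar h'(z)>2\omega$, then \eqref{eq:holder} shows that $|z-z_\infty|>R(v)$, and hence $|f|\ge vR(v)/2$. In all cases, therefore, $\bar h'(z)\le2\omega+C|f|^{(q-1)/q}$. Since $r^{q-1}\le\omega$,
\[
|g|\le C|u|\bigl(\omega+|f|^{(q-1)/q}\bigr)\qquad\text{on }\{|u|\le r\}.
\]
Split this event into $E$, where $|f|\le r\omega/\zeta$, and $E'$, where $|f|>r\omega/\zeta$. On $E$ we have $|f|^{(q-1)/q}\le\omega/\zeta$, so $|g|\le C\omega|u|/\zeta$. On $E'$ we have $\omega|u|\le\zeta|f|$ and $r^q\le\zeta|f|$, so $|g|\le C\sqrt\zeta|f|$. With $W=\E_Q[g\omega u]$, whose integrand is nonnegative, we obtain
\begin{equation}\label{eq:gbound}
\|g\|_Q^2\le CW/\zeta+C\zeta\|f\|_Q^2+I^2.
\end{equation}

\emph{Rigidity.} On $E\cap\{\omega>\tau\}$ we have $\omega=\bar h'(z_\infty)$. There $|z-z_\infty|\le3r/\zeta$, since otherwise \eqref{eq:holder} would give $|f|\ge3r\omega/(2\zeta)$. Both $z$ and $z-u$ are then within $R(\omega)$ of $z_\infty$, so $\omega^2u^2\le2g\omega u$. Adding the contributions of $E'$ and $\{|u|>r\}$,
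\[
\Delta^\top\Sigma_1\Delta\le2W+\|f\|_Q^2+4L^2I^2.
\]
Also $m_2\Delta^\top\Sigma_2\Delta\le m_2\tau^2r^2=I$. Since $W=\sum_i\E_Q[gX^{(i)}]^\top\Delta$, Cauchy--Schwarz and \eqref{eq:signal} give
\[
W\le2\sqrt{\varepsilon I}\Bigl\{\sum_i\Delta^\top(m_i\Sigma_i+I\,\Id)\Delta\Bigr\}^{1/2}
\le C\sqrt\varepsilon\,\|f\|_Q\bigl(W+\|f\|_Q^2\bigr)^{1/2}.
\]
Thus $W\le C\sqrt\varepsilon\|f\|_Q^2$ for small $\varepsilon$. By \eqref{eq:gbound}, $\|g\|_Q^2\le C(\sqrt\varepsilon/\zeta+\zeta+I)\|f\|_Q^2$. Choosing first $\zeta$ and then $\varepsilon$ small proves rigidity.
\end{proof}

\subsection{Minimax lower bounds}

\begin{lemma}\label{lem:lai}
Let $\mathcal L_n$ be the likelihood ratio of $n$ observations under a mixture of alternatives against no change. If $n\E_\infty\mathcal L_n^2<\gamma/4$, then every $T$ with ARL at least $\gamma$ has delay greater than $n/2$ for some alternative.
\end{lemma}

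\begin{proof}
As in \citep{lai1998}, some multiple $\nu$ of $n$ satisfies $\P_\infty(T>\nu)>0$ and $\P_\infty(T\le\nu+n\mid T>\nu)\le n/\gamma$. Otherwise $\E_\infty T<n\sum_{i\ge0}(1-n/\gamma)^i=\gamma$. Suppose all delays are at most $n/2$. By Markov's inequality, the same conditional probability is at least $1/2$ for a change at $\nu$, under each alternative and hence under the mixture. The likelihood ratio of observations $\nu+1,\dots,\nu+n$ is independent of $\Fc_\nu$. Cauchy--Schwarz then gives $1/4\le(n/\gamma)\E_\infty\mathcal L_n^2$, a contradiction.
\end{proof}

Under Assumption~\ref{a:corner}, for every $\delta\le1/L$ some interval $[z,z+\delta]\subseteq[0,1/L]$ has $h(z+\delta)-h(z)\ge c\delta$. To see this, cover $[0,1/L]$ by at most $2/(L\delta)$ such intervals. We call this interval \emph{steep}. Take $\delta=C\sqrt I$ and the constant scalar covariate $X=\sqrt{\lambda_1}$, and let the predictor change from $z$ to $z+\delta$. This is an alternative when $\lambda_1\ge\delta^2$, and $\E_\infty\mathcal L_n^2\le e^{CnI}$. Lemma~\ref{lem:lai} gives
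\begin{equation}\label{eq:basic}
\Dc^*\ge c\min\{\sqrt\gamma,b/I\}
\end{equation}
for $\Qc_\lambda$, and for $\Qc_B$ by taking $\lambda_1=1$.

\begin{lemma}\label{lem:hard}
Let Assumptions~\ref{a:model} and~\ref{a:corner} hold, and let $C_1$ be a large constant. Let $s,k\ge1$ be integers, $p=2^{-s}$, $\delta>0$ and $A=h(\delta)-h(0)$. Suppose that, for some $\lambda$ and some constant $C_2$,
\[
2\delta^2s^2\le\lambda\le1,\qquad C_1I\le pA^2\le C_2I,\qquad m\delta\le C_2pA.
\]
There is a design of dimension $1+sk$, with $\Sigma=\lambda\Id$ and $\|X\|^2=\lambda(1+sk)$, on which the minimax delay is at least
\[
c\min\{\sqrt\gamma,F/I\},\qquad F=\min\bigl\{k/s,\ \sqrt{kb/s}/p,\ b/I\bigr\}.
\]
The term $b/I$ may be omitted from $F$ for Bernoulli responses. If $s=1$, the interval $[0,\delta]$ defining $A$ may be replaced by any $[z,z+\delta]\subseteq\Zc$.
\end{lemma}

\begin{proof}
\emph{Design.} Take independent uniform signs $\epsilon_i$ and uniform indices $J_i\in\{1,\dots,k\}$, and set
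\[
X=\sqrt\lambda\Bigl(e_0+\sqrt k\sum_{i=1}^s\epsilon_ie_{i,J_i}\Bigr).
\]
For $v\in\{\pm1\}^{s\times k}$, put $w_i=\epsilon_iv_{i,J_i}$. Let $\theta^v$ have coordinate $\delta(1-s/2)/\sqrt\lambda$ along $e_0$ and $\delta v_{i,j}/(2\sqrt{\lambda k})$ along $e_{i,j}$. Then
\[
X^\top\theta^v=\delta\bigl(1-\#\{i:w_i=-1\}\bigr).
\]
This is positive only on the event $E_v$ that all $w_i=1$, which has probability $p$. The mean of $h(X^\top\theta^v)$ does not depend on $v$. By continuity it equals $h(z_\infty)$ for some $z_\infty\in[\delta(1-s),\delta]$. Set $\theta_\infty=z_\infty e_0/\sqrt\lambda$. The change in the conditional mean is then
\[
g_v=\frac{m\delta}2\sum_iw_i+a(\ind_{E_v}-p),\qquad a=A-m\delta\in[0,A].
\]
We have $\|\theta^v-\theta_\infty\|^2\le(s^2+s/4)\delta^2/\lambda\le1$. The value of $g_v$ on $E_v$ exceeds all its other values by at least $A$, so $\E g_v^2\ge p(1-p)A^2$. Hence every $\theta^v$ is an alternative when $C_1$ is large. For $s=1$ we have $g_v=Aw_1/2$, and this remains true if all predictors are translated by $z$.

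\emph{Overlaps.} For two sign arrays $v,v'$, put $\rho_i=\E w_iw_i'=k^{-1}\sum_jv_{i,j}v'_{i,j}$ and $\rho=\sum_i\rho_i$. Then
\[
Q(E_v\cap E_{v'})=p^2\prod_i(1+\rho_i)\le p^2(1+2|\rho|)+p\rho^2.
\]
For $\rho\le1$ this follows by bounding the product by $e^\rho$. For $\rho>1$ it follows from $Q(E_v)=p$. Consequently
\[
\E g_vg_{v'}=a^2\{Q(E_v\cap E_{v'})-p^2\}+(apm\delta+m^2\delta^2/4)\rho\le CI(p|\rho|+\rho^2).
\]
Since $ps^2\le2$, we also have $g_v^2\le CA^2(p+\ind_{E_v})$. As $A$ is bounded, this yields
\[
\E g_v^2g_{v'}^2\le CI^2+CI(p|\rho|+\rho^2).
\]

\emph{Second moment.} Mix uniformly over $v$. By \eqref{eq:cross} and the bound $e^x\le1+x+Cx^2$ for bounded $x$,
\[
\E_\infty\mathcal L_n^2\le\E_{v,v'}\exp\{CnI(p|\rho|+\rho^2)+CnI^2\}.
\]
The last term is absent for Bernoulli responses. The variable $Z=\rho\sqrt{k/s}$ is a normalized sum of independent signs, so $\E e^{Z^2/4}\le\sqrt2$. For $n=\lfloor c_1\min\{\sqrt\gamma,F/I\}\rfloor$ with $c_1$ small, the exponent is at most
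\[
Cc_1(\sqrt b\,|Z|+Z^2+b)\le Z^2/4+b/4.
\]
Thus $\E_\infty\mathcal L_n^2\le\sqrt2\gamma^{1/4}$, and Lemma~\ref{lem:lai} applies. If $n=0$, the claim follows because every delay is at least one.
\end{proof}

Whenever $A^2\ge2C_1I$, there is an integer $s$ with
\begin{equation}\label{eq:s}
C_1I\le2^{-s}A^2<2C_1I,\qquad 1\le s\le C\Lambda.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $t=C_3\Lambda^2I$ with $C_3$ large, and let $j$ attain the maximum defining $\Psi_0(t)$. Put $\kappa=\min\{1/m,\lambda_j/t\}\ge1$ and $\delta^2=2C_1L^2\kappa I$. Then $\delta^2\le2C_1L^2\lambda_j/(C_3\Lambda^2)$. In particular $\delta\le1/L$, so $2C_1\kappa I\le A^2\le C\kappa I$. Choose $s$ by \eqref{eq:s}. Then $c/\kappa\le p\le1/\kappa$, $m\delta\le CpA$, and $2\delta^2s^2\le\lambda_j$ for large $C_3$.

If $j\le s$, then $\Lambda^{-2}\Psi(t)\le Cb$, and \eqref{eq:basic} suffices. Otherwise apply Lemma~\ref{lem:hard} with $\lambda=\lambda_j$ and $k=\lfloor(j-1)/s\rfloor\ge j/(4s)$. The design has dimension at most $j$, so it belongs to $\Qc_\lambda$. Moreover
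\[
\min\{k/s,\sqrt{kb/s}/p\}\ge c\Lambda^{-2}\min\{j,\kappa\sqrt{jb}\}=c\Lambda^{-2}\Psi_0(t).
\]
Since $b/I\ge b/t$, we get $F\ge c\Lambda^{-2}\Psi(t)$ in all three families. Combine this with \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\lambda_j=1/j$. Then $\Qc_B\subseteq\Qc_\lambda$, and the designs used in the lower bound have $\|X\|^2\le j\lambda_j=1$. So both bounds of Theorem~\ref{thm:main} apply to $\Qc_B$.

Let $B_1=\sqrt{b/(mt)}$ and $B_2=(b/t^2)^{1/3}\le b/t$. Taking weighted geometric means of the terms $j$, $\sqrt{jb}/m$ and $\sqrt{b/j}/t$ gives $\Psi_0(t)\le\min\{B_1,B_2\}$. If $b\le1/t$, the index $j=\lfloor\max\{m/t,B_2\}\rfloor$ attains this bound up to a constant. If $b>1/t$, then $B_2\le b$. Thus $b+\Psi(t)$ is within a constant factor of $b+\min\{B_1,B_2\}$. Finally, $\gamma\ge I^{-4}$ implies $\sqrt\gamma\ge c(b/I+I^{-2})$, so the minimum with $\sqrt\gamma$ can be dropped.

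For the remark after the corollary, the rigidity argument also applies with a single cell, $r=1$ and representative $\theta_\infty$. The scan is then vacuous, $\|\Gamma\|\le1/m$ and $\tr\Gamma^2\le1/(mI)$. When $m\ge(bI)^{1/3}$ we have $b/m\le\sqrt{b/(mI)}$, and Lemma~\ref{lem:scan} gives the stated rate.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:smooth}]
As in the corollary, the minimum with $\sqrt\gamma$ can be dropped. The term $b$ comes from \eqref{eq:basic}.

For the second term, apply Lemma~\ref{lem:hard} on a steep interval with $s=1$, $\delta=C\sqrt I$, $\lambda=2\delta^2$ and $k=\lfloor1/\lambda\rfloor-1$. This gives $F\ge c\min\{1/I,\sqrt{b/I}\}$, and hence $b+F\ge c\sqrt{b/I}$.

For the third, let $j=\lceil(b/I^2)^{1/(2q+1)}\rceil$, $\lambda=1/j$ and $\delta=c/(\Lambda\sqrt j)$. Then $A^2\ge cj^{-q}\Lambda^{-2q}$. If $A^2<2C_1I$, then $j\le Cb/(I^2j^{2q})\le Cb\Lambda^{4q}$, and \eqref{eq:basic} suffices. Otherwise choose $s$ by \eqref{eq:s}. If $j\le s$, \eqref{eq:basic} again suffices. In the remaining case take $k=\lfloor(j-1)/s\rfloor$. Since $1/p\ge cA^2/I$ and $\sqrt b/I\ge cj^{q+1/2}$, Lemma~\ref{lem:hard} gives $F\ge cj\Lambda^{-2q-1}$. All these designs lie in $\Qc_B$.
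\end{proof}

\subsection{Plug-in procedures}

\begin{proof}[Proof of Theorem~\ref{thm:vi}]
The ARL bound is the argument of \citep[Theorem~1]{lee2026}. Let $R_0=0$ and $R_t=(1+R_{t-1})e^{\ell_t}$. Then $R_t\ge e^{S_t}$ for $t\ge1$, and $R_t-t$ is a $\P_\infty$-martingale. Hence $\E_\infty(T_b\wedge n)\ge e^b\P_\infty(T_b\le n)$, and the bound follows as $n\to\infty$.

Fix $\nu$ and condition on $\Fc_\nu$, on the event $T_b>\nu$. Renumber time so that the first post-change observation has index one. The initial estimate is now an arbitrary point of $\Theta$. Put $I_0=K(\theta_0,\theta_\infty)$, $K_t=K(\theta_0,\widehat\theta_{t-1})$ and $U_t=\sum_{i\le t}\ell_i\le S_t$. Let $\tau=n\wedge\inf\{t:U_t\ge b\}$, and set
\[
x=I_0\E\tau,\qquad y=\E\sum_{t\le\tau}K_t,\qquad \epsilon=\min\{1/2,\sqrt{N/b}\}.
\]
Projection is nonexpansive, and $(h(z)-h(z'))(z-z')\ge(h(z)-h(z'))^2/L$. Therefore
\[
\E[\|\widehat\theta_t-\theta_0\|^2\mid\Fc_{t-1}]\le\|\widehat\theta_{t-1}-\theta_0\|^2-c\eta K_t+C\eta^2NI.
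\]
Summing up to $\tau$ gives $y\le C/\eta+C\eta Nx$. For small $c_*$, this is at most $CN/\epsilon+\epsilon x$.

Next, $\E[\ell_t\mid\Fc_{t-1}]=I_0-K_t$ and $\E[\ell_t^2\mid\Fc_{t-1}]\le C(I_0+K_t)$. Since $U_\tau\le b+(\sum_{t\le\tau}\ell_t^2)^{1/2}$,
\[
x-y=\E U_\tau\le b+C\sqrt{x+y}\le b+\epsilon x/2+CN/\epsilon.
\]
Thus $(1-3\epsilon/2)x\le b+CN/\epsilon$, and
\[
x\le(1+6\epsilon)b+CN/\epsilon\le b+C(\sqrt{Nb}+N).
\]
Letting $n\to\infty$ proves the claim, uniformly in $\nu$ and the past.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
\emph{Design.} For suitable small constants $c_1,c_2$ and a large constant $C_4$, put
\[
s=\lceil2\log_2(1/I)\rceil,\qquad \pi=c_1/s,\qquad \delta^2=C_4I/\pi,\qquad k=\lfloor c_2/(Is^2)\rfloor.
\]
Note that $\delta s^2\to0$ and $\pi k\to\infty$ as $I\to0$. Let $J$ be uniform on $\{1,\dots,k\}$. Independently, let $G\in\{0,\dots,s\}$ have $\P(G=i)\propto2^i$. Set
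\[
X=\tfrac12(e_J-\delta Ge_0),\qquad \theta_\infty=2e_0,\qquad
\theta^U=\theta_\infty+2\delta(s+1)\sum_jU_je_j,
\]
where the $U_j$ are independent $\operatorname{Bernoulli}(\pi)$. The baseline mean is $\mu_0=h(0)$. Under $\theta^U$ it rises by an amount in $[cU_J\delta,\,CU_J\delta s]$. With probability at least $3/4$, $\sum_jU_j\in[\pi k/2,2\pi k]$. In that case $\theta^U$ is an alternative, by the choice of $C_4$ and then $c_2$. We work under the mixture over $U$, with a change at time zero.

\emph{The posterior stays small.} Let $\mathcal L_{j,t}$ be the likelihood ratio of $U_j=1$ against $U_j=0$ after $t$ observations. It involves only observations with $J=j$. Given $U$ and $X$, the $s$th moment of the ratio for one such observation is at most $\exp(Cs^4\delta^2)$. This follows by expanding the log-partition function to second order, since the natural parameters differ by $O(\delta s)$ and $\delta s^2$ is small. Hence, given $U$,
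\[
\mathcal L_{j,t}^s\exp(-Cts^4\delta^2/k)
\]
is a supermartingale. Let $\sigma$ be the first time at which some $\mathcal L_{j,t}$ exceeds $2$, and put $n=\lfloor c_3\min\{\sqrt\gamma,I^{-2}s^{-7}\}\rfloor$. For small $c_3$, the maximal inequality and a union bound give
\[
\P(\sigma\le n)\le2k\,2^{-s}\le2I.
\]
The posterior of $U$ is a product law. So on $\{t\le\sigma\}$ we have $\P(U_j=1\mid\Fc_{t-1})\le4\pi$ for all $j$.

\emph{No estimate can then accumulate evidence.} For $\mu,\widehat\mu\ge\mu_0$, Cauchy--Schwarz and the Hellinger and $\chi^2$ bounds give
\begin{align*}
\int p_\mu\sqrt{p_{\widehat\mu}/p_{\mu_0}}
&=\int\sqrt{p_{\widehat\mu}p_{\mu_0}}+\int(p_\mu-p_{\mu_0})\bigl(\sqrt{p_{\widehat\mu}/p_{\mu_0}}-1\bigr)\\
&\le1-c(\widehat\mu-\mu_0)^2+C(\mu-\mu_0)(\widehat\mu-\mu_0).
\end{align*}
Given $\Fc_{t-1}$ and $J_t$, the fitted rise in the mean has the form
\[
\widehat f(G)=h(z-\alpha\delta G)-h(0)\ge0
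\]
for some $z$, where $\alpha=e_0^\top\widehat\theta_{t-1}/2\in[1/2,3/2]$. On $\{t\le\sigma\}$, therefore,
\begin{equation}\label{eq:half}
\E[e^{\ell_t/2}\mid\Fc_{t-1},J_t]\le1-c\,\E_G\widehat f^2+C\pi s\,\delta\,\E_G\widehat f.
\end{equation}
If $\widehat f\not\equiv0$, let $i$ be the largest value in $\{0,\dots,s\}$ with $z-\alpha\delta i>0$. If $i=0$, then $\P_G(\widehat f>0)\le2^{-s}\le I^2$. If $i\ge1$, then $\widehat f(i-1)\ge\delta/(2L)$ and $\P(G\le i)\le4\P(G=i-1)$, so $\delta^2\P_G(\widehat f>0)\le C\E_G\widehat f^2$. In all cases,
\[
\delta\,\E_G\widehat f\le\E_G\widehat f^2+\delta^2\P_G(\widehat f>0)\le C\E_G\widehat f^2+I^2.
\]
Since $\pi s=c_1$, the right side of \eqref{eq:half} is at most $1+I^2$ when $c_1$ is small.

\emph{Conclusion.} Let $R_0=0$ and $R_t=(1+R_{t-1})e^{\ell_t/2}$, so that $R_t\ge e^{S_t/2}$ for $t\ge1$. The preceding bound and induction give $\E R_{T_b\wedge\sigma\wedge n}\le n(1+I^2)^n\le en$. Thus
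\[
\P(T_b\le n)\le en/\sqrt\gamma+2I\le1/4.
\]
With probability at least $1/2$, $\theta^U$ is an alternative and $T_b>n$. Some alternative therefore has $\E_0T_b\ge(n+1)/2$, which proves the theorem.
\end{proof}

\end{document}
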